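\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sm}{\setminus}
\DeclareMathOperator{\rank}{rank}

\title{Computing with Arbitrary Off-Diagonal Rank Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasiseparable matrices are defined by bounds on the ranks of a chain of
off-diagonal blocks. The Bruhat generator stores them, and applies them to a
vector, at a cost proportional to their number of degrees of freedom. We study
the same question for arbitrary bounds $r(S)$ on the ranks of the blocks
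$\mat A_{S,\bar S}$ and $\mat A_{\bar S,S}$, where $S$ ranges over an arbitrary
family of index sets. Let $\varphi(r)$ be the largest number of entries that can
be chosen freely, the others being zero, without violating the bounds. We prove
that, over any field, every matrix satisfying the bounds has a generator of
$O(\varphi(6r))$ field elements, which supports a matrix-vector product in as
many operations. The cost is $O(\varphi(r))$ when $\sum_S 2^{-r(S)}\le 1/4$. This
includes the rank structure of order $s\ge\log_2 m+4$ induced by any connected
graph with $m$ edges. Under that condition, and over an infinite field, the cost
is optimal in the worst case up to an absolute constant, among rational
parametrizations and among linear algorithms. We also give a structure on which
the new generator has size $O(n)$, while hierarchically semiseparable generators
can need $\Omega(n\log n)$ coefficients whatever the tree. The general
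construction uses exhaustive search and is not claimed to run in polynomial time.
\end{abstract}

\section{Introduction}

Inverting a sparse matrix usually destroys its zeros, but it preserves the rank
of every block that connects a set of indices to its complement~\cite{FM86}.
Bounds on these ranks therefore define classes of dense matrices that are closed
under inversion, and with which one hopes to compute quickly. We consider all
such classes.

\begin{definition}
A \emph{rank structure} $r$ on $V=\{1,\dots,n\}$ is a family $\cS$ of subsets of
$V$, with an integer $r(S)\ge0$ for each $S\in\cS$. The class $\cM(r)$ consists
of the $n\times n$ matrices $\mat A$ such that
\[
\rank \mat A_{S,\bar S}\le r(S)\quad\text{and}\quad
\rank \mat A_{\bar S,S}\le r(S)\qquad\text{for all }S\in\cS .
\]
\end{definition}

The sets $S=\{1,\dots,k\}$ with $r(S)=s$ give the quasiseparable matrices of
order $s$~\cite{EG99}. The nodes of a binary tree give the hierarchically
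semiseparable (HSS) matrices~\cite{XCGL10}. Chandrasekaran, Epperly and
Govindarajan~\cite{CEG19} introduced the \emph{graph-induced} rank structure of
order $s$. There each index is attached to a vertex of a graph, and the indices
attached to a vertex set $U$ receive the bound $s|\partial U|$, where
$\partial U$ is the set of edges leaving $U$.

The first question about such a class is how few coefficients a representation,
or \emph{generator}, can have while still allowing a fast matrix-vector product.
For quasiseparable matrices it was answered by Pernet~\cite{Per16}, whose Bruhat
generator has size $O(ns)$ and is applied to a vector in $O(ns)$ operations. This
size is optimal; see~\cite{PS18,PSV23} for further developments. Govindarajan,
Chandrasekaran and Dewilde~\cite{GCD24} constructed generators for the structures
induced by trees, and~\cite{CEG19} treats the cycle. These constructions follow
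the shape of the underlying graph. We know of no generator with an optimality
guarantee when the sets of $\cS$ cross each other arbitrarily. Counting
parameters does not provide one. For instance, the inverses of matrices with
$O(n)$ non-zero entries depend on $O(n)$ parameters, and no linear time product
is known for them.

We measure a structure by the following quantity.

\begin{definition}
A set $H\subseteq V\times V$ is a \emph{free support} for $r$ if every matrix
that vanishes outside $H$ belongs to $\cM(r)$. The largest size of a free support
is denoted by $\varphi(r)$.
\end{definition}

A band is a free support for quasiseparable matrices. In general a free support
is the most obvious obstruction to a small generator, since all of its entries
have to be stored. Our main result is that, up to constant factors in the size
and in the ranks, it is the only obstruction.

\begin{theorem}\label{th:main}
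Over any field and for any rank structure $r$, every matrix of $\cM(r)$ has an
elimination generator (Definition~\ref{def:gen}) made of $O(\varphi(6r))$ field
elements and indices. With it, the matrix is applied to a vector in
$O(\varphi(6r))$ field operations. The constants are absolute.
\end{theorem}

The factor $6$ can be removed when the bounds are not too small in comparison
with their number.

\begin{theorem}\label{th:opt}
Suppose that
\begin{equation}\label{eq:kraft}
\sum_{S\in\cS}2^{-r(S)}\le \frac14 .
\end{equation}
Then Theorem~\ref{th:main} holds with $\varphi(r)$ in place of $\varphi(6r)$. If
moreover the field is infinite, the following quantities are all
$\Theta(\varphi(r))$, with absolute constants:
\begin{enumerate}
\item the dimension of the Zariski closure of $\cM(r)$;
\item the maximum over $\mat A\in\cM(r)$ of the size of a smallest elimination
generator of $\mat A$;
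\item the maximum over $\mat A\in\cM(r)$ of the length of a shortest linear
algorithm for $x\mapsto\mat Ax$.
\end{enumerate}
\end{theorem}

A linear algorithm is a straight-line program made of additions, subtractions and
multiplications by constants. Condition~\eqref{eq:kraft} holds for any $N$ sets
whose bounds are at least $\log_2N+2$. It also holds for the structure of order
$s\ge\log_2m+4$ induced by any connected graph with $m$ edges
(Corollary~\ref{cor:graph}). Both theorems assume exact arithmetic. They concern
the size of the generator and the cost of using it. Our construction of it
searches through subsets of $V$, and may take exponential time.

The generator removes one index at a time. Each step is an instance of
skeletonization~\cite{MR05}, and skeletonizing groups that are not nested is an
idea of Ho and Ying~\cite{HY16}. The contribution of this paper is a rule for
choosing the steps which builds, at the same time, a free support of matching
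size. Its analysis uses uncrossing arguments in the tradition of Gomory--Hu
trees~\cite{GH61} and tangles~\cite{RS91}, and a trimming step similar to that of
expander decompositions~\cite{SW19}. Linear subspaces of a class defined by cut
ranks were used for lower bounds, in the setting of quantum states, by Ge and
Eisert~\cite{GE14}.

Section~\ref{sec:prelim} collects properties of cut ranks and free supports.
Section~\ref{sec:gen} defines the generator and compares it with those based on
trees. Section~\ref{sec:algo} presents the algorithm and bounds the ranks on the
support it produces. Section~\ref{sec:cost} bounds the size of the generator and
proves the two theorems.

All matrices are over a field $\F$. We write $\bar S=V\sm S$, and $\mat A_{X,Y}$
for the sub-matrix with rows in $X$ and columns in $Y$.

\section{Preliminaries}\label{sec:prelim}

\subsection{The cut rank}

Given a matrix $\mat A$, we call \emph{cut rank} the function
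\[
f(S)=\rank\mat A_{S,\bar S}+\rank\mat A_{\bar S,S},\qquad S\subseteq V .
\]
It satisfies $f(\emptyset)=0$ and $f(S)=f(\bar S)$. The following inequalities
are classical, see for instance~\cite{OS06}.

\begin{lemma}
For all $U,X\subseteq V$,
\begin{align}
f(U\cap X)+f(U\cup X)&\le f(U)+f(X),\label{eq:sub}\\
f(U\sm X)+f(X\sm U)&\le f(U)+f(X),\label{eq:posi}\\
f(X\cap U)+f(X\sm U)&\le 2f(U)+f(X).\label{eq:cross}
\end{align}
\end{lemma}

\begin{proof}
The rows of $\mat A$ and of the identity matrix with index in $S$ span a space of
dimension $|S|+\rank\mat A_{S,\bar S}$. Hence $\rank\mat A_{S,\bar S}$ is a
submodular function of $S$. The same holds for $\mat A^T$, which
gives~\eqref{eq:sub}. Inequality~\eqref{eq:posi} is~\eqref{eq:sub} for $U$ and
$\bar X$. It implies $f(X\sm U)\le f(X\cup U)+f(U)$, and adding~\eqref{eq:sub}
gives~\eqref{eq:cross}.
\end{proof}

\subsection{Free supports}

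\begin{lemma}\label{lem:lower}
Suppose that $\F$ is infinite. Then $\cM(r)$ is not covered by the images of
finitely many rational maps in fewer than $\varphi(r)$ variables. Moreover some
$\mat A\in\cM(r)$ has no linear algorithm of length less than $\varphi(r)$.
\end{lemma}

\begin{proof}
The class contains a linear space of dimension $\varphi(r)$, whose Zariski
closure has that dimension because $\F$ is infinite. The closure of a finite
union of such images has smaller dimension. The linear algorithms of length less
than $\varphi(r)$ have finitely many shapes. For each shape, the matrix computed
is a polynomial function of fewer than $\varphi(r)$ constants.
\end{proof}

\begin{lemma}\label{lem:sample}
If \eqref{eq:kraft} holds, then $\varphi(6r)\le2^{29}\varphi(r)$.
\end{lemma}

\begin{proof}
Let $H$ be a free support for $6r$ and let $S\in\cS$. In the block
$S\times\bar S$, at most $6r(S)$ positions of $H$ can lie in distinct rows and
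columns, as one sees by putting ones at these positions. By K\H{o}nig's theorem,
some set of at most $6r(S)$ indices contains the row or the column of every
position of $H$ in this block. The same holds for the block $\bar S\times S$. Fix
these two covers for each $S$.

Keep each index independently with probability $p=2^{-14}$, and let $H'$ be the
set of positions of $H$ whose row and column are both kept. The expectation of
$|H'|$ is at least $p^2|H|$. The set $H'$ is free for $r$ unless more than $r(S)$
indices are kept in one of the covers of some $S$. Since \eqref{eq:kraft} forces
$r(S)\ge2$, this has probability at most
\[
2\sum_{S\in\cS}2^{6r(S)}p^{r(S)+1}
=2p\sum_{S\in\cS}2^{-r(S)}(128p)^{r(S)}\le \frac{p\,(128p)^2}{2}=\frac{p^2}{2}.
\]
These outcomes contribute at most $p^2|H|/2$ to the expectation. Hence some $H'$
is free for $r$ and has size at least $p^2|H|/2$.
\end{proof}

\section{The elimination generator}\label{sec:gen}

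\subsection{Definition and product by a vector}

Let $v\in Z\subseteq I\subseteq V$. We say that $v$ can be \emph{eliminated from
$I$ using $Z$} if row $v$ of $\mat A_{Z,I\sm Z}$ is a linear combination of its
other rows, and column $v$ of $\mat A_{I\sm Z,Z}$ is a linear combination of its
other columns.

Put $I'=I\sm\{v\}$. Let $\mat P$ be the identity matrix on $I'$ with an
additional row $v$ holding the coefficients of the first combination. Let
$\mat Q$ be the identity on $I'$ with an additional column $v$ holding those of
the second. Then
\begin{equation}\label{eq:step}
\mat A_{I,I}=\mat E+\mat P\,\mat A_{I',I'}\,\mat Q,
\end{equation}
where $\mat E$ vanishes outside $(\{v\}\times Z)\cup(Z\times\{v\})$. The three
matrices $\mat E,\mat P,\mat Q$ are described by $4|Z|-3$ coefficients.

\begin{definition}\label{def:gen}
An \emph{elimination generator} of $\mat A$ consists of an ordering
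$v_1,\dots,v_n$ of $V$, of sets $Z_t$ such that $v_t$ can be eliminated from
$\{v_t,\dots,v_n\}$ using $Z_t$, and of the matrices of~\eqref{eq:step} for each
$t$. Its \emph{weight} is $W=\sum_t|Z_t|$.
\end{definition}

The size of the generator is between $W$ and $4W$ field elements, with $O(W)$
indices. Applying~\eqref{eq:step} recursively computes $\mat Ax$ with one
multiplication and at most one addition per coefficient. This is a linear
algorithm of length at most $8W$.

No Schur complement is formed in~\eqref{eq:step}. The remaining matrix is a
principal sub-matrix of $\mat A$, so every rank bound on $\mat A$ stays available
at every step.

\begin{lemma}\label{lem:step}
Let $I,Y\subseteq V$ with $f(Y)<|Y\cap I|$. Then some index can be eliminated
from $I$ using $Z=Y\cap I$.
\end{lemma}

\begin{proof}
The matrices $\mat A_{Z,I\sm Z}$ and $\mat A_{I\sm Z,Z}$ are sub-matrices of
$\mat A_{Y,\bar Y}$ and $\mat A_{\bar Y,Y}$. The row rank profile of the first
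and the column rank profile of the second thus contain at most $f(Y)$ indices in
total. Any other index of $Z$ can be eliminated.
\end{proof}

\subsection{Comparison with generators based on trees}

Consider a rooted binary tree with leaf set $V$, and identify each node with its
set of leaves.

\begin{lemma}\label{lem:tree}
Let $g(X)=\min(|X|,f(X))$. The matrix $\mat A$ has an elimination generator of
weight at most $n+\sum g(Y)g(Y')$, where the sum is over the pairs $\{Y,Y'\}$ of
siblings.
\end{lemma}

\begin{proof}
Visit the nodes from the leaves up. At a node $X$, eliminate using $X\cap I$ as
long as $|X\cap I|>f(X)$, and let $a_X\le g(X)$ be the number of indices left in
$X$. Put $t(a)=a(a+1)/2$. The weight spent at $X$ is $1-t(a_X)$ if $X$ is a leaf.
If $X$ has children $Y,Y'$, it is
\[
t(a_Y+a_{Y'})-t(a_X)=a_Ya_{Y'}+t(a_Y)+t(a_{Y'})-t(a_X).
\]
The sum telescopes, and $a_V=0$.
\end{proof}

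For a quasiseparable matrix of order $s$, the tree whose internal nodes are the
sets $\{1,\dots,k\}$ gives weight at most $n(2s+1)$. This recovers the size
$O(ns)$ of the Bruhat generator.

An HSS generator stores, for any two siblings $Y,Y'$, a block with at least
$\rank\mat A_{Y,\bar Y}$ rows and $\rank\mat A_{\bar Y',Y'}$ columns. For a
symmetric matrix its size is therefore $\Omega(\sum f(Y)f(Y'))$. The next example
shows that leaving trees aside can save more than a constant factor. It is not
used in the rest of the paper.

\begin{proposition}
Let $V$ be an $m\times m$ array, $n=m^2$. For each $S\subseteq V$, let $r(S)$ be
the number of horizontal and vertical lines of the array that meet both $S$ and
$\bar S$. Every matrix of $\cM(r)$ has an elimination generator of weight $O(n)$.
Some symmetric matrix of $\cM(r)$ has $\sum f(Y)f(Y')=\Omega(n\log n)$ for every
binary tree.
\end{proposition}

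\begin{proof}
Let $I$ be the set of remaining indices and $d=\lfloor|I|/(6m)\rfloor$. If
$d\ge1$, put $a=\lceil7m/d^{3/2}\rceil$. If $d=0$ or $a\ge m/48$, then
$|I|=O(m)$, and we finish with $Z=I$ at each step, for a weight $O(m^2)$.

Otherwise $I$ contains $m$ disjoint groups of $3d$ points, each within a vertical
line. Divide each group into three parts of size $d$. Draw three batches of $a$
horizontal lines, all uniformly and independently. Call a group good if its
$i$-th part meets the $i$-th batch for $i=1,2,3$. The expected number of good
groups is at least $\frac m8\min(1,ad/m)^3>6a$. So for some draw we can take
$6a+1$ good groups, and in each of them three points on the drawn lines. The
resulting set $Y$ has $18a+3$ points and meets at most $9a+1$ lines. Hence
$f(Y)\le18a+2$ and Lemma~\ref{lem:step} applies. Each value $d\le m$ occurs for
at most $6m$ steps, so these steps weigh
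$O\bigl(\sum_{d=1}^{m}m(1+m/d^{3/2})\bigr)=O(m^2)$.

Now let $\mat A_{u,v}=1$ if $u\ne v$ lie on a common line, and $0$ otherwise.
Each line meeting both $S$ and $\bar S$ adds a matrix of rank one to
$\mat A_{S,\bar S}$, so $\mat A\in\cM(r)$. Let $t$ be the largest number of
parallel lines meeting both $S$ and $\bar S$, say horizontal ones. On each of
them pick $u_i\in S$ and $v_i\in\bar S$. For some colouring of the vertical lines
in black and white, at least $t/4$ pairs have $u_i$ black and $v_i$ white. These
pairs select an identity sub-matrix, so $f(S)\ge t/2$. If $t<m$, the lines not
cut by $S$ all lie on the same side, and the other side has at most $t^2$ points.
Hence $f(S)\ge\frac12\sqrt{|S|}$ whenever $|S|\le n/2$.

Every binary tree has a subtree with $N$ leaves, where $n/4<N\le n/2$. From
$\ln(1+x)\le\sqrt x$ we get $(y+z)\ln(y+z)-y\ln y-z\ln z\le2\sqrt{yz}$. Summing
over the siblings of this subtree gives $\sum f(Y)f(Y')\ge\frac18N\ln N$.
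\end{proof}

\section{Computing a generator and a free support}\label{sec:algo}

Fix a matrix $\mat A$ with cut rank $f$. The algorithm works in a region $R$ at a
level $b$, and performs every available elimination of weight $O(b)$. When none
is left, there are two cases. If $R$ has a cut of rank at most $b$ with many
indices on both sides, one side is compressed recursively. Otherwise the level
increases, which makes the later eliminations more expensive. To pay for this, we
give the rows remaining in $R$ one more column of the free support. The
difficulty is to show that these columns, over all regions and levels, add up to
rank $O(f(S))$ across each cut $S$.

\subsection{Reduced regions}

The algorithm maintains the following data.
\begin{itemize}
\item The set $I$ of indices not yet eliminated, initially $V$. The \emph{load}
of a set $Y$ is $w(Y)=|Y\cap I|$.
\item A partition of $V$ into \emph{cells}, initially the singletons. A union of
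cells is called \emph{closed}.
\item A set of indices called \emph{tokens}, initially $V$, some of which may be
\emph{marked}. They are the candidate rows and columns of the support. Except
during a run of eliminations, each cell $C$ contains exactly $w(C)$ tokens. These
need not be the elements of $C\cap I$.
\end{itemize}
Loads only decrease, cells only merge, and tokens are never created or unmarked.

Put $k_b=9(b+1)$. At level $b$, a set $Y$ is \emph{large} if $w(Y)\ge k_b$. A
closed set $R$ is \emph{reduced} if $w(R)>2k_b$ and
\begin{equation}\label{eq:reduced}
w(Y)\le f(Y)\quad\text{for every closed $Y\subseteq R$ with }w(Y)\le2k_b .
\end{equation}
In the next two lemmas we assume that $R$ is reduced at level $b$, that
$f(R)\le b$, and that
\begin{equation}\label{eq:min}
f(Y)\ge f(R)\quad\text{for every large closed }Y\subseteq R .
\end{equation}

\begin{lemma}\label{lem:trim}
Let $X\subseteq R$ be closed and large, with $f(X)\le3b$. Then $w(X)>2k_b$, and
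there is a closed set $X^\circ\subseteq X$ with
$w(X\sm X^\circ)\le2f(X)+2f(R)$ and the following property. If $Y\subseteq R$ is
closed and $X\sm Y$ is not large, then $Y$ is large and
\[
w(X^\circ\sm Y)\le2\bigl(f(Y)-f(R)\bigr).
\]
\end{lemma}

\begin{proof}
As $w(X)\ge k_b>f(X)$, condition~\eqref{eq:reduced} forces $w(X)>2k_b$. Among the
closed sets $Y\subseteq R$ with $w(X\sm Y)\le2k_b$, let $Y_0$ minimize
$2f(Y)-w(X\sm Y)$. Put $X^\circ=X\cap Y_0$ and $p=w(X\sm Y_0)$. Comparing $Y_0$
with $R$ gives $f(Y_0)\le f(R)+p/2$. By~\eqref{eq:reduced} and~\eqref{eq:posi},
\[
p\le f(X\sm Y_0)\le f(X)+f(R)+p/2 .
\]
Thus $p\le2f(X)+2f(R)\le8b<k_b$.

Suppose now that $w(X\sm Y)<k_b$. Then $w(Y)>k_b$, so $Y$ is large. Moreover
$w(X\sm(Y\cap Y_0))=p+w(X^\circ\sm Y)<2k_b$, so the choice of $Y_0$ gives
$f(Y\cap Y_0)\ge f(Y_0)+\frac12w(X^\circ\sm Y)$. Using~\eqref{eq:sub}, and
\eqref{eq:min} for $Y\cup Y_0$, we obtain
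\[
f(Y)\ge f(Y\cup Y_0)+f(Y\cap Y_0)-f(Y_0)\ge f(R)+\tfrac12w(X^\circ\sm Y).
\qedhere
\]
\end{proof}

Once $R$ is compressed, only $f(R)$ of its tokens will be kept. The next lemma
chooses them so that they are hard to separate from each other.

\begin{lemma}\label{lem:core}
Suppose that at most $8(b+1)$ tokens are marked. There is a set $K\subseteq R$ of
$f(R)$ unmarked tokens such that, in every partition of $R$ into two closed sets,
one part $Y$ is large and satisfies $|K\sm Y|\le2(f(Y)-f(R))$.
\end{lemma}

\begin{proof}
Let $X$ be minimal for inclusion among the large closed subsets of $R$ with
$f(X)\le3f(R)$. The set $R$ itself is one of them. The set $X^\circ$ of
Lemma~\ref{lem:trim} has more than $18(b+1)-8b$ tokens, so we can choose $K$
among its unmarked tokens.

If one part $Y$ of the partition is such that $X\sm Y$ is not large, then
Lemma~\ref{lem:trim} gives the claim. Otherwise let $Y$ be either part. Both
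$X\cap Y$ and $X\sm Y$ are large proper subsets of $X$, so both have cut rank
greater than $3f(R)$. By~\eqref{eq:cross}, $2f(Y)>3f(R)$. Hence
$2(f(Y)-f(R))>f(R)=|K|$.
\end{proof}

\subsection{The algorithm}

The generator is the sequence of eliminations performed by
\textsc{Compress}$(V)$, given in Algorithm~\ref{alg:compress}. They are all
possible by Lemma~\ref{lem:step}. The \emph{nodes} created on line~11 record the
increases of level.

\begin{algorithm}[ht]
\caption{\textsc{Compress}$(R)$}\label{alg:compress}
\textbf{Input:} a closed set $R$.\\
\textbf{Output:} $R$ has become one cell, of load $f(R)$.\\[3pt]
\begin{tabular}{@{}rl}
1 & $b\leftarrow f(R)$; $K\leftarrow\emptyset$\\
2 & \textbf{loop}\\
3 & \quad\textbf{while} $w(R)>2k_b$ and some closed $Y\subseteq R$ has
    $f(Y)<w(Y)\le2k_b$ \textbf{do}\\
  & \qquad eliminate an index from $I$ using $Y\cap I$\\
4 & \quad\textbf{if} $w(R)\le2k_b$ \textbf{then}\\
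5 & \qquad\textbf{while} $w(R)>f(R)$ \textbf{do} eliminate an index from $I$
    using $R\cap I$\\
6 & \qquad discard the tokens of $R\sm K$; merge $R$ into one cell;
    \textbf{return}\\
7 & \quad in each cell $C$, discard arbitrary tokens until $w(C)$ are left\\
8 & \quad\textbf{if} some closed $X\subseteq R$ has $f(X)\le b$, with $X$ and
    $R\sm X$ large \textbf{then}\\
9 & \qquad\textsc{Compress}$(X)$; $K\leftarrow$ any $f(R)$ tokens of $X$\\
10 & \quad\textbf{else}\\
11 & \qquad create a node of depth $b+1$\\
12 & \qquad\textbf{if} $b+1$ is a power of $2$ \textbf{then} mark the tokens of
     $R\sm R^\circ$ (Lemma~\ref{lem:trim})\\
13 & \qquad$K\leftarrow$ the set given by Lemma~\ref{lem:core}\\
14 & \qquad$b\leftarrow b+1$
\end{tabular}
\end{algorithm}

\begin{lemma}\label{lem:inv}
\textsc{Compress}$(V)$ is well defined, terminates and eliminates every index.
Whenever the call on $R$ reaches line~8, at level $b$, the following hold.
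\begin{enumerate}
\item[(i)] $R$ is reduced, $f(R)\le b$, and \eqref{eq:min} holds.
\item[(ii)] If $Y\subseteq R$ is closed and both $Y$ and $R\sm Y$ are large, then
$f(Y)\ge b$.
\item[(iii)] The calls in progress have themselves created exactly one node of
each depth $1,\dots,b$ and no other. Every marked token was marked at one of
these nodes.
\end{enumerate}
A recursive call starts at the level of its caller. When the call on $R$ returns,
$R$ has load $f(R)$ and contains $f(R)$ tokens, all unmarked.
\end{lemma}

\begin{proof}
We argue by induction on time. Lines~3 and~4 ensure that $R$ is reduced at
line~8. Properties~\eqref{eq:min} and~(ii) are trivial when the first call
starts, since $b=f(V)=0$. They persist when loads decrease or cells merge. When
$b$ increases, \eqref{eq:min} persists, and (ii) holds because the test of line~8
has just failed.

Consider a recursive call on $X$. By~(ii) we have $f(X)=b$, so it starts at level
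$b$. If $Y\subseteq X$ is closed and large, then $R\sm Y\supseteq R\sm X$ is
large too, so $f(Y)\ge b=f(X)$. This gives \eqref{eq:min} and~(ii) for $X$. The
set $X$ is reduced by Lemma~\ref{lem:trim}. Hence the call executes line~9 or
line~13 before it returns.

It follows that, when a call on $R$ begins its last iteration, $K$ is a set of
$f(R)$ unmarked tokens of $R$. For $R=V$ this holds with $K=\emptyset$. In
particular $w(R)\ge f(R)$, and lines~3 to~6 leave $R$ as stated. No token marked
during a call survives it, which gives~(iii). At a node of depth $2^j$, at most
$4f(R)<4\cdot2^j$ tokens are marked. So fewer than
$\sum_{2^j\le b+1}4\cdot2^j<8(b+1)$ tokens are marked at line~13, as
Lemma~\ref{lem:core} requires.

Finally, recursive calls are made on sets of smaller load, and each iteration
that does not return lowers $w(R)$ or raises $b$. Hence every call terminates. At
the end $w(V)=f(V)=0$.
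\end{proof}

\subsection{The support}

The nodes form a forest, in which the parent of a node of depth $b+1$ is the node
of depth $b$ given by Lemma~\ref{lem:inv}(iii). We count a node among its own
ancestors and descendants. The descendants of $\mu$ are thus the nodes created
from $\mu$ onwards, until the call that created $\mu$ returns.

A node $\nu$ whose depth $d$ is a power of $2$ is a \emph{checkpoint}. Let
$L_\nu$ be the set of unmarked tokens of $R$ just after line~12. At that time $R$
has more than $18d$ tokens, and fewer than $8d$ are marked. Hence
\begin{equation}\label{eq:L}
|L_\nu|>10d .
\end{equation}
Take, in order of creation, the nodes $\mu$ that have a checkpoint $\nu$ among
their descendants. For each of them choose an index $h_\mu\in L_\nu$, for one
such $\nu$, different from the indices chosen for the other ancestors of $\mu$.
This is possible by~\eqref{eq:L}. Define
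\[
H=\{(v,v):v\in V\}\ \cup\
\{(v,h_\mu):\ \nu\text{ a checkpoint},\ v\in L_\nu,\ \mu\text{ an ancestor of }\nu\}.
\]

\subsection{Ranks on the support}

\begin{proposition}\label{prop:cover}
For every $S_0\subseteq V$ there is a set of at most $3f(S_0)$ indices that
contains $u$ or $v$ whenever $(u,v)\in H$ and $S_0$ separates $u$ from $v$.
\end{proposition}

To prove it, we replay the execution while modifying a closed set $S$, initially
$S_0$. We call $S$ and $\bar S$ the two \emph{sides}. The intersection of a side
with $R$ is its \emph{trace} on $R$. To \emph{push} $R$ to a side is to move all
of $R$ to that side. The \emph{gain} of the push is $f(Y)-f(R)$, where $Y$ is the
trace of that side before the push. By~\eqref{eq:sub} and~\eqref{eq:posi}, every
set $U$ satisfies
\begin{equation}\label{eq:push}
f(U\cup R)\le f(U)-\bigl(f(R\cap U)-f(R)\bigr),\qquad
f(U\sm R)\le f(U)-\bigl(f(R\sm U)-f(R)\bigr).
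\end{equation}
So a push of $R$ lowers $f(S)$ by at least its gain. It does the same to
$f(R'\cap S)$ and $f(R'\sm S)$ for every $R'\supseteq R$.

We also maintain a set $D$, initially empty. During the call on $R$ we apply two
rules.
\begin{itemize}
\item[(A)] At a checkpoint, just after line~12, if the trace of one side on $R$
is not large, push $R$ to the other side. Add to $D$ the unmarked tokens that
change side.
\item[(B)] Just before line~6, in every call but the first, push $R$ as follows.
If $K$ was last set on line~9, push to the side that contains the cell $X$. If it
was last set on line~13, push to the side whose trace is the part $Y$ of
Lemma~\ref{lem:core}. Add to $D$ the tokens of $K$ that change side.
\end{itemize}
In the second case of~(B), the cells have not changed since line~13, and the
lemma is read with the loads and the level of that time. Rule~(B) keeps $S$
closed when cells merge.

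\begin{lemma}\label{lem:push}
Every push of $R$ has non-negative gain, and its trace $Y$ was large at some time
during the call on $R$. At the end, $|D|\le2f(S_0)$. Just after a checkpoint
$\nu$, every index of $L_\nu\sm D$ belongs to $S$ if and only if it belongs to
$S_0$.
\end{lemma}

\begin{proof}
We check that each push has a trace as stated, and adds at most twice its gain to
$|D|$. For~(A), the unmarked tokens of $R$ lie in $R^\circ$, and this is
Lemma~\ref{lem:trim} with $X=R$. For the second case of~(B) it is
Lemma~\ref{lem:core}. In the first case of~(B) we have $K\subseteq X\subseteq Y$,
so $D$ is unchanged. Moreover $Y$ was closed and large when $X$ was selected, so
the gain is non-negative by~\eqref{eq:min}.

The gains add up to at most $f(S_0)$, which bounds $|D|$. Finally, an unmarked
token that changes side is either added to $D$ or discarded at once on line~6.
\end{proof}

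At an execution of line~8, we say that $S$ \emph{splits} $R$ if both traces on
$R$ are large. A node is \emph{split} if this holds at the execution of line~8
that leads to its creation.

\begin{lemma}\label{lem:stable}
Suppose that $S$ does not split $R$ at some execution of line~8. From then until
the call on $R$ returns, no split node is created, and rule~(A) pushes to one and
the same side at every checkpoint.
\end{lemma}

\begin{proof}
Let $Z$ be the trace that is not large. During this period loads do not increase
and the level does not fall below its present value, so no subset of $Z$ is ever
large. Leave aside the final push of $R$, after which the call creates no node.
Every other push of the period has a trace that was large at some time in the
period. For~(A) this is the time of the push, and for~(B) in a recursive call it
follows from Lemma~\ref{lem:push}. By induction, none of these pushes goes to the
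side of $Z$, and the trace of that side on $R$ stays within $Z$. Both claims
follow.
\end{proof}

The next lemma counts the split nodes. No constant factor may be lost in its
induction, since the recursion can be deep. Put
$\psi_R(S)=\min(f(R\cap S),f(R\sm S))$.

\begin{lemma}\label{lem:split}
Consider an execution of line~8 in the call on $R$, at level $b$. Let $u$ be the
number of split nodes created from then until this call returns, recursive calls
included. If $u\ge1$, then $\psi_R(S)\ge b+u$.
\end{lemma}

\begin{proof}
We use backward induction on time.

Suppose first that the test fails. By Lemma~\ref{lem:stable}, $S$ splits $R$. So
the new node is split and rule~(A) does nothing. The failure of the test shows
that both traces have cut rank at least $b+1$, which settles the case $u=1$. If
$u\ge2$, the call reaches line~8 again, with the same set $S$, at level $b+1$.
The induction hypothesis then gives $\psi_R(S)\ge(b+1)+(u-1)$.

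Suppose now that a set $X$ is selected, and recall that $f(X)=b$. Write
$u=u_1+u_2$, where $u_1$ counts the split nodes created during the call on $X$.
After that call $S$ has become $S'$, which equals $S\cup X$ or $S\sm X$. By
induction, $\psi_X(S)\ge b+u_1$ if $u_1\ge1$, and $\psi_R(S')\ge b+u_2$ if
$u_2\ge1$.

The set $S'$ results from pushes of subsets of $R$ with non-negative gains, so
$\psi_R(S)\ge\psi_R(S')$. This settles the case $u_1=0$. It can also be obtained
from $S$ by a single push of $X$, so~\eqref{eq:push} gives
\[
\psi_R(S)\ge\psi_R(S')+\psi_X(S)-b .
\]
This settles the case $u_1,u_2\ge1$.

In the remaining case $u_2=0$, it suffices to prove that
$\psi_R(S)\ge\psi_X(S)$. Let $Y$ be either trace on $R$. We claim that
$f(Y\cup X)\ge b$ or $f(Y\sm X)\ge b$. Assume that both are less than $b$. As $X$
is large, Lemma~\ref{lem:inv}(ii) shows that neither $Y\sm X$ nor
$R\sm(Y\cup X)$ is large. These two sets partition $R\sm X$. By
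\eqref{eq:reduced} and~\eqref{eq:posi},
\[
w(R\sm X)\le f(Y\sm X)+f\bigl(R\sm(Y\cup X)\bigr)
\le f(Y\sm X)+f(R)+f(Y\cup X)<3b .
\]
This is impossible since $R\sm X$ is large, and the claim is proved. If
$f(Y\cup X)\ge b$, then \eqref{eq:sub} gives $f(Y)\ge f(X\cap Y)$. If
$f(Y\sm X)\ge b$, then \eqref{eq:posi} gives $f(Y)\ge f(X\sm Y)$. In both cases
$f(Y)\ge\psi_X(S)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
If line~8 is never reached, $H$ is the diagonal and there is nothing to prove.
Otherwise apply Lemma~\ref{lem:split} to its first execution, where $R=V$, $b=0$
and $S=S_0$. It shows that there are at most $f(S_0)$ split nodes. Let $\Gamma$
consist of $D$ and of the indices $h_\mu$ of the split nodes. Then
$|\Gamma|\le3f(S_0)$ by Lemma~\ref{lem:push}.

Consider $(v,h_\mu)\in H$ with neither index in $\Gamma$. The node $\mu$ is not
split, and we have $v\in L_\nu\sm D$ and $h_\mu\in L_{\nu'}\sm D$ for two
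checkpoints $\nu,\nu'$ that descend from $\mu$. By Lemma~\ref{lem:stable},
rule~(A) pushes $L_\nu$ and $L_{\nu'}$ to the same side. By
Lemma~\ref{lem:push}, $S_0$ does not separate $v$ from $h_\mu$.
\end{proof}

\section{Cost of computing with the new generator}\label{sec:cost}

\subsection{Size of the generator}

\begin{theorem}\label{th:instance}
Let $\mat A$ be a square matrix over any field, with cut rank $f$.
Algorithm~\ref{alg:compress} yields an elimination generator of $\mat A$ of
weight $W$, and a set $H\subseteq V\times V$, such that:
\begin{enumerate}
\item $W\le162\,|H|$;
\item for every matrix $\mat B$ that vanishes outside $H$ and every
$S\subseteq V$, the blocks $\mat B_{S,\bar S}$ and $\mat B_{\bar S,S}$ have rank
at most $3f(S)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:cover}, the non-zero entries of either block lie in at
most $3f(S)$ rows and columns in total. This proves the second statement.

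For $v\in V$, let $d(v)$ be the largest depth of a checkpoint $\nu$ with
$v\in L_\nu$, or $0$ if there is none. The ancestors of a checkpoint have
distinct indices $h_\mu$, so $H$ has at least $d(v)$ positions in row $v$. Let
$N_j$ be the number of indices with $d(v)\ge2^j$. Then
\begin{equation}\label{eq:N}
\sum_{j\ge0}2^jN_j\le2\sum_{v\in V}d(v)\le2|H| .
\end{equation}

Let $c_j$ be the number of checkpoints of depth $2^j$, and let $\nu$ be one of
them, created by the call on $R$. No other node of this depth is created before
the call returns. At that time only $f(R)<2^j$ tokens are left in $R$. By
\eqref{eq:L}, more than $9\cdot2^j$ tokens of $L_\nu$ have thus been discarded
before the next checkpoint of depth $2^j$. It follows that
$9\cdot2^jc_j\le N_j$.

An iteration at level $b$ performs, on lines~3 and~5, as many eliminations as it
discards tokens on lines~6 and~7. Each of them has weight at most
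$2k_b=18(b+1)$. The eliminations at level $0$ thus weigh at most $18n$ in total.
Consider a token discarded at a level $b$ with $2^j\le b<2^{j+1}$. One of the
calls in progress has created a checkpoint $\nu$ of depth $2^j$, and the token
lies in the region of that call. Either it belongs to $L_\nu$, or it is one of
the fewer than $8\cdot2^j$ tokens that were marked at that time. So the number of
such tokens is at most $N_j+8\cdot2^jc_j\le2N_j$. The corresponding eliminations
weigh at most $36\cdot2^j$ each. With~\eqref{eq:N} and $|H|\ge n$, we conclude
that
\[
W\le18n+72\sum_{j\ge0}2^jN_j\le18n+144|H|\le162|H| .\qedhere
\]
\end{proof}

\subsection{Optimality}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $\mat A\in\cM(r)$, then $f(S)\le2r(S)$ for all $S\in\cS$. The set $H$ of
Theorem~\ref{th:instance} is therefore a free support for $6r$, and
$W\le162\,\varphi(6r)$. The generator has at most $4W$ coefficients and is
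applied to a vector in at most $8W$ operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
The first statement follows from Theorem~\ref{th:main} and
Lemma~\ref{lem:sample}. It bounds the second and third quantities from above.
There are finitely many choices for the sequence $(v_t,Z_t)$, and for each of
them the matrix is a polynomial function of the coefficients of the generator.
Hence the first quantity is at most the second. The first and third are at least
$\varphi(r)$, by Lemma~\ref{lem:lower} and its proof.
\end{proof}

\begin{corollary}\label{cor:graph}
The conclusions of Theorem~\ref{th:opt} hold for the rank structure of order
$s\ge\log_2m+4$ induced by any connected graph with $m\ge1$ edges, whatever the
number of indices attached to each vertex.
\end{corollary}

\begin{proof}
In a connected graph, a non-empty set of edges is the boundary of at most two
vertex sets. Summing over the non-empty proper vertex sets $U$ gives
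\[
\sum_U2^{-s|\partial U|}\le2\bigl((1+2^{-s})^m-1\bigr)\le2(e^{1/16}-1)<\tfrac14 .
\qedhere
\]
\end{proof}

\subsection{Applying the inverse}

If $\mat A$ is invertible, then
$\rank(\mat A^{-1})_{S,\bar S}=\rank\mat A_{S,\bar S}$ for every
$S$~\cite{FM86}. Hence $\mat A^{-1}$ belongs to $\cM(r)$ whenever $\mat A$ does,
and the two theorems apply to it.

\begin{corollary}
Let $\mat A\in\cM(r)$ be invertible. After a precomputation that depends only on
$\mat A$, each system $\mat Ax=y$ is solved in $O(\varphi(6r))$ field operations,
and in $O(\varphi(r))$ operations if \eqref{eq:kraft} holds.
\end{corollary}

\section{Perspectives}

Once the sets used by the eliminations are known, the coefficients of the
generator are obtained by Gaussian elimination. Finding these sets is the
expensive part of Algorithm~\ref{alg:compress}. It would be useful to know how
closely its weight can be approached in polynomial time, in particular for the
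structure induced by a given graph.

When \eqref{eq:kraft} fails, Theorem~\ref{th:main} compares the generator with
the larger class $\cM(6r)$, and we do not claim that
$\varphi(6r)=O(\varphi(r))$. We leave open whether Corollary~\ref{cor:graph}
extends to all orders $s\ge1$.

Lastly, consider a graph of bounded degree with $s$ indices at each vertex, and
its induced structure of order $s$. We ask whether $\varphi(r)$ is within a
constant factor of $s^2$ times the number of entries in a sparsest Cholesky
factor of the graph. A positive answer would identify the cost of a rank
structure with the fill-in of sparse Gaussian elimination.

\end{document}
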